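# Minimax analysis of multi-class classification from same/different labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers are often trained from annotations that say which inputs share a class without naming the class. Learning rates for this problem are known for two classes, or under anchor-type conditions on the class probabilities. We determine the distribution-free minimax rate for any number $m$ of classes. The sample consists of $n$ independent groups of $k$ inputs, each partitioned by class. For every nontrivial hypothesis space of Natarajan dimension $d$ and every $k\ge m$, the minimax excess risk is
$$\min\Big\{1,\ \sqrt{\tfrac{d}{nk}}+\tfrac1{\sqrt k}\big(\tfrac dn\big)^{1/4}+\tfrac1{\sqrt k}\,n^{-1/(2m)}\Big\},$$
up to factors polynomial in $m$ and with no logarithmic loss in $n$, $k$ or $d$. For $k<m$ no learner is consistent. The same learner improves the last exponent to the optimal value $1/(2s)$ when at most $s\ge2$ classes are mutually close. We also show that pairs suffice in the linear softmax model, for every $m$ and without anchor points. There, maximum likelihood attains the minimax rate $n^{-1/(2m)}$.

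## 1 Introduction

In classification from same/different labels, the learner is told which inputs belong together, but never to which class. Let $\rho$ be an unknown distribution on $\mathcal X\times[m]$, where $[m]=\{1,\dots,m\}$ and $m\ge2$. Let $(X_{ij},Y_{ij})$, $i\in[n]$, $j\in[k]$, be independent draws from $\rho$. The learner observes all inputs $X_{ij}$ and, within each group $i$, the indicators $\mathbf 1[Y_{ij}=Y_{ij'}]$. The case $k=2$ is pairwise supervision. Larger $k$ describes annotators who sort small batches into piles [7].

Since the names of the classes cannot be recovered, a classifier $h:\mathcal X\to[m]$ is evaluated after the best permutation $\pi$ of $[m]$:
$$\mathcal E(h)=\min_\pi \mathrm{Prob}\{h(X)\ne\pi(Y)\}.$$
For a hypothesis space $\mathcal H$, the minimax excess risk is
$$\mathcal M_{n,k}=\inf_{\hat h}\sup_\rho\Big\{\mathbb E\,\mathcal E(\hat h)-\inf_{h\in\mathcal H}\mathcal E(h)\Big\}.$$
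The infimum runs over all learners, which may be randomized and may output classifiers outside $\mathcal H$.

Most of the existing theory concerns two classes [3, 4, 17]. In particular, Bao et al. [4] proved an upper bound of order $n^{-1/4}$ for $m=k=2$. They left the multi-class case open, and recorded that no sample complexity was known for the multi-class pair likelihood of Hsu et al. [10]. Breuel [5] had sketched an argument that pairs determine the class probabilities for any $m$, but Zhang et al. [18] noted that consistency up to a permutation need not hold. The closest multi-class result is due to Nguyen, Ibrahim and Fu [13]. They obtained finite-sample bounds when every class has an anchor point, that is, an input belonging to it with probability one. They also proved asymptotic identifiability when the class probabilities are sufficiently scattered. These works do not determine what can be learned from an arbitrary distribution, or how the rate depends on the number of classes and the group size.

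This paper answers both questions. It makes three contributions.

- We determine $\mathcal M_{n,k}$ for every hypothesis space of finite Natarajan dimension and all $n$ and $k$, up to factors polynomial in $m$ (Theorem 5). For fixed $m\le k$ and small $\epsilon$, the number of groups needed for excess risk $\epsilon$ is of order
$$1+\frac{d}{k\epsilon^2}+\frac{d}{(k\epsilon^2)^2}+\frac1{(k\epsilon^2)^m}.$$
The term whose exponent grows with $m$ does not involve $d$.
- We construct a two-stage learner that attains this rate. It uses pairs to reduce $\mathcal H$ to $m$ test functions. It then recovers their class-wise means as the roots of a polynomial that can be estimated without class names. The learner adapts to the separation between the classes (Proposition 2).
- For linear softmax models in a fixed dimension, we prove that the pair likelihood of [10] is consistent and minimax optimal for every $m$ (Theorem 6). Neither condition of [13] holds in this model.

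Section 2 develops the distribution-free theory. Section 3 treats separated classes and softmax models, and Section 4 concludes.

## 2 Minimax analysis with grouped labels

We first fix notation. The Euclidean norm is $\|\cdot\|$, and $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$. In this section $c$ and $C$ are positive absolute constants whose values may change. We take $\mathcal H$ countable and singletons measurable, so that the suprema and selections below are measurable.

The Natarajan dimension $d$ of $\mathcal H$ is the largest size of a set carrying two labelings, different at every point, all of whose pointwise mixtures are restrictions of members of $\mathcal H$. We assume $d<\infty$. We also assume that $\mathcal H$ is *nontrivial*: there are $h,h'\in\mathcal H$ and $x,x'\in\mathcal X$ with $h(x)=h(x')$ and $h'(x)\ne h'(x')$. Otherwise all members of $\mathcal H$ have the same error. Nontriviality implies $d\ge1$. Write
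$$R_1=\sqrt{\frac d{nk}}+\frac1{\sqrt k}\Big(\frac dn\Big)^{1/4}.$$

Let $\mathcal G=\{\mathbf 1[h(\cdot)=j]:h\in\mathcal H,\ j\in[m]\}$, and let $V\ge1$ be its VC-dimension. On $t\ge d$ points, $\mathcal H$ has at most $(etm^2/d)^d$ restrictions [8]. Hence either $V<d$ or $2^V\le m(eVm^2/d)^d$, and so $V\le Cd\log m$.

We use two standard results. First, for any points $x_t$, real numbers $c_t$ and independent uniform signs $\varepsilon_t$, Dudley's entropy bound for VC classes [16, Sections 2.2 and 2.6] gives
$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_t\varepsilon_tc_tg(x_t)\Big|\le C\sqrt V\Big(\sum_tc_t^2\Big)^{1/2}.\tag{2.1}$$
Second, let $\mathrm{gw}(A)=\mathbb E\sup_{w\in A}\langle G,w\rangle$, where $G$ is a standard Gaussian vector. By the majorizing measure theorem [15], every finite subset $A$ of a Euclidean space has subsets $A_q$ with $|A_q|\le2^{2^q}$ and
$$\sup_{w\in A}\sum_{q\ge0}2^{q/2}\,\mathrm{dist}(w,A_q)\le C\,\mathrm{gw}(A).\tag{2.2}$$

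### 2.1 Explicit form of the observable quantities

Let $P_x\in\mathbb R^m$ be the vector of class probabilities at $x$. The probability that two independent examples at $x$ and $x'$ share a class is the inner product [5, 19]
$$\eta(x,x')=\langle P_x,P_{x'}\rangle.\tag{2.3}$$
For a bounded function $f$, define
$$\mu(f)=\mathbb E[f(X)e_Y]=\mathbb E[f(X)P_X]\in\mathbb R^m.$$
The error of a classifier depends on $\rho$ only through these vectors:
$$\mathcal E(h)=1-\max_\pi\sum_{y=1}^m\mu_y\big(\mathbf 1[h=\pi(y)]\big).\tag{2.4}$$
The following proposition describes what the data reveal about them.

**Proposition 1.** *Let $f$ and $g$ be bounded.*

*(a) For independent examples, $\mathbb E\big[f(X)g(X')\mathbf 1[Y=Y']\big]=\langle\mu(f),\mu(g)\rangle$.*

*(b) Let $k\ge m$. For a group $(X_j,Y_j)_{j\le k}$, let $\Psi_f(z)$ be the average, over all injections $\iota:[m]\to[k]$, of*
$$\prod_{y=1}^m\Big(z-f(X_{\iota(y)})\mathbf 1[Y_{\iota(y)}=y]\Big).$$
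*Then $\Psi_f$ can be computed from the inputs and the same/different labels, and $\mathbb E\,\Psi_f(z)=\prod_y(z-\mu_y(f))$.*

**Proof.** Part (a) follows from (2.3) by conditioning on $X$ and $X'$. In (b), the $m$ factors involve distinct examples and are therefore independent, which gives the expectation. Replacing every $Y_j$ by $\pi(Y_j)$ has the same effect as replacing $\iota$ by $\iota\circ\pi$, so it leaves the average unchanged. Thus $\Psi_f$ can be evaluated after giving the observed blocks arbitrary distinct names in $[m]$. ∎

### 2.2 A two-stage learner

For two lists $a,a'$ of $m$ points, define the matching distance
$$D(a,a')=\min_\pi\max_y\|a_y-a'_{\pi(y)}\|.$$
It satisfies the triangle inequality. We write $\langle v,a\rangle$ for the list $(\langle v,a_y\rangle)_{y\le m}$, and $\omega$ for the uniform probability measure on the unit sphere.

Suppose $k\ge m$ and $n\ge2$, and put $N=\lfloor n/2\rfloor$ and $l=\lfloor k/2\rfloor$.

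**Stage 1.** For $i\le N$, let
$$u_i(f)=\frac1l\sum_{j=1}^{l}f(X_{ij})e_{Y_{ij}},\qquad u_i'(f)=\frac1l\sum_{j=l+1}^{2l}f(X_{ij})e_{Y_{ij}},$$
and set $\hat K(f)=\frac1N\sum_{i\le N}\langle u_i(f),u_i'(f)\rangle$. This quantity is observable because $\langle e_Y,e_{Y'}\rangle=\mathbf 1[Y=Y']$. Choose $\mathbf g=(g_1,\dots,g_m)\in\mathcal G^m$ that minimizes
$$J(\mathbf g)=\sup_{g\in\mathcal G}\ \min_{\lambda\in[-2,2]^m}\hat K\big(g-\langle\lambda,\mathbf g\rangle\big)$$
to within $1/(nk)$. Let $\lambda(g)$ attain the inner minimum.

**Stage 2.** The target is the list $a$ with entries
$$a_y=(\mu_y(g_1),\dots,\mu_y(g_m))\in[0,1]^m.$$
For a unit vector $v\in\mathbb R^m$, let $\hat\Phi_v$ be the average of $\Psi_{\langle v,\mathbf g\rangle}$ over groups $N+1,\dots,2N$. It is monic of degree $m$. Let $\hat b(v)$ list the real parts of its roots. Choose $\hat a\in([0,1]^m)^m$ to minimize
$$Q(a')=\min\Big\{r\ge0:\ \omega\{v:D(\hat b(v),\langle v,a'\rangle)>r\}\le\tfrac14\Big\}.$$
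A minimizer exists because $Q$ is Lipschitz.

**Output.** Put $\hat\mu_y(g)=\langle\lambda(g),\hat a_y\rangle$, and define $\hat{\mathcal E}$ by (2.4) with $\hat\mu$ in place of $\mu$. Return $\hat h\in\mathcal H$ that minimizes $\hat{\mathcal E}$ to within $1/(nk)$.

**Idea behind the two stages.** By Proposition 1(a), pairs determine the vectors $\mu(g)$ up to a common orthogonal map. This is enough to learn the linear relations among them, so all of them can be expressed through $m$ test functions. Only Stage 1 pays for the size of $\mathcal H$. Stage 2 removes the orthogonal ambiguity using statistics of order $m$, in a problem whose dimension does not depend on $d$. The scheme of a second-order reduction followed by one-dimensional projections is borrowed from the estimation of Gaussian mixtures [6].

### 2.3 Error analysis

Define the *reduction error*
$$\Gamma=\sup_{g\in\mathcal G}\big\|\mu\big(g-\langle\lambda(g),\mathbf g\rangle\big)\big\|,$$
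and call $D(\hat a,a)$ the *matching error*. Reordering $\hat a$ does not change $\hat{\mathcal E}$. Since $\|\lambda(g)\|\le2\sqrt m$, the best ordering gives
$$|\hat\mu_y(g)-\mu_y(g)|\le\Gamma+2\sqrt m\,D(\hat a,a)\quad\text{for all }y\text{ and }g.$$
By (2.4), $|\hat{\mathcal E}-\mathcal E|$ is at most $m$ times this bound on $\mathcal H$. Therefore
$$\mathcal E(\hat h)-\inf_{h\in\mathcal H}\mathcal E(h)\le2m\Gamma+4m^{3/2}D(\hat a,a)+\frac1{nk}.\tag{2.5}$$

We begin with $\Gamma$. Put $\xi_i=u_i-\mu$ and $\xi_i'=u_i'-\mu$, and let
$$\alpha=\sup_{g\in\mathcal G}\Big\|\frac1N\sum_{i\le N}\big(\xi_i(g)+\xi_i'(g)\big)\Big\|,\qquad\beta=\sup_{g,g'\in\mathcal G}\Big|\frac1N\sum_{i\le N}\langle\xi_i(g),\xi_i'(g')\rangle\Big|.$$
The bound on $\beta$ below is of Chevet type. Related chaining arguments for product processes appear in [12].

**Lemma 1.** *We have $\mathbb E\alpha\le Cm\sqrt{V/(Nl)}$ and $\mathbb E\beta\le Cm(V+\sqrt{NV})/(Nl)$.*

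**Proof.** Fix a coordinate $y$. For $w\in\mathbb R^N$ put $S(w)=\sup_g|\sum_iw_i\xi_{iy}(g)|$, and define $S'$ from $\xi'$ in the same way. These are independent random seminorms with the same law. Symmetrization and (2.1) give
$$\mathbb ES(w)\le C\|w\|\sqrt{V/l}.\tag{2.6}$$
Taking $w_i=1/N$ and summing over $y$ proves the first claim.

Changing one example of group $i$ changes $S(w)$ by at most $|w_i|/l$. McDiarmid's inequality yields
$$\mathrm{Prob}\Big\{S(w)>\frac{\|w\|(C\sqrt V+u)}{\sqrt l}\Big\}\le e^{-2u^2}.\tag{2.7}$$
We claim that every fixed bounded set $A\subset\mathbb R^N$ satisfies
$$\mathbb E\sup_{w\in A}S(w)\le\frac C{\sqrt l}\Big(\sqrt V\sup_{w\in A}\|w\|+\mathrm{gw}(A)\Big).\tag{2.8}$$
By continuity and monotone convergence we may take $A$ finite. Let $w^{(q)}$ be a nearest point to $w$ in the set $A_q$ of (2.2), and let $q_0$ be the least integer with $2^{q_0}\ge V$. Write
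$$w=w^{(q_0)}+\sum_{q>q_0}\big(w^{(q)}-w^{(q-1)}\big).$$
As $w$ varies, at most $2^{2^{q+1}}$ vectors occur at level $q$. For $u\ge2$, apply (2.7) to each of them with $u2^{q/2}$ in place of $u$. The total failure probability is at most
$$\sum_{q\ge q_0}2^{2^{q+1}}e^{-2u^22^q}\le2e^{-u^2}.$$
Outside this event, every vector $x$ at level $q$ has $S(x)\le(C+u)2^{q/2}\|x\|/\sqrt l$. Summing over the levels with (2.2) and integrating in $u$ proves (2.8).

Now take $A=\{(\xi'_{iy}(g'))_{i\le N}:g'\in\mathcal G\}$, which is independent of $S$. Applying (2.8) to $S'$ and the unit ball gives
$$\mathbb E\sup_{w\in A}\|w\|=\mathbb E\sup_{\|w\|\le1}S'(w)\le \frac{C(\sqrt V+\sqrt N)}{\sqrt l}.$$
By (2.6), $\mathbb E\,\mathrm{gw}(A)\le\mathbb ES'(G)\le C\sqrt{NV/l}$. Applying (2.8) conditionally on $A$, we obtain
$$\mathbb E\sup_{g,g'}\Big|\sum_i\xi_{iy}(g)\xi'_{iy}(g')\Big|\le \frac{C(V+\sqrt{NV})}l.$$
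Summing over $y$ and dividing by $N$ proves the second claim. ∎

**Theorem 1 (Reduction error).** *For every $\rho$, $\mathbb E\Gamma\le Cm^3R_1$.*

**Proof.** Let $L=2m+1$. Let $f$ be a linear combination of members of $\mathcal G$ whose coefficients have absolute sum at most $L$. Expanding $\hat K$ gives
$$\big|\hat K(f)-\|\mu(f)\|^2\big|\le L\alpha\|\mu(f)\|+L^2\beta.\tag{2.9}$$

We compare the chosen tuple with a barycentric spanner [1]. The bounded set $\{\mu(g):g\in\mathcal G\}$ spans a space of dimension at most $m$. Select a basis from this set whose absolute determinant, computed in that space, is at least half the supremum. By Cramer's rule, every $\mu(g)$ has coefficients in $[-2,2]$ in this basis. Pad the corresponding functions to an $m$-tuple. With these coefficients each residual $f$ has $\mu(f)=0$, so (2.9) shows that $\inf J\le L^2\beta$.

For the tuple chosen in Stage 1, every residual $f=g-\langle\lambda(g),\mathbf g\rangle$ therefore satisfies
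$$\tfrac12\|\mu(f)\|^2-\tfrac12L^2\alpha^2-L^2\beta\le\hat K(f)\le L^2\beta+\frac1{nk}.$$
Hence $\Gamma\le L\alpha+2L\sqrt\beta+\sqrt{2/(nk)}$. The result follows from Lemma 1 and Jensen's inequality, since $N\ge n/3$, $l\ge k/3$ and $V\le Cd\log m$. ∎

Two elementary lemmas are needed for the matching error.

**Lemma 2.** *Let $\Phi(z)=\prod_{y=1}^m(z-b_y)$, and let $\hat\Phi$ be monic of degree $m$. Suppose $|\hat\Phi(z)-\Phi(z)|<|\Phi(z)|$ for all complex $z$ with $\min_y|z-b_y|>r$. Then the roots of $\hat\Phi$ are within matching distance $2mr$ of $b$.*

**Proof.** For $\tau\in[0,1]$, the roots of the monic polynomial $\Phi+\tau(\hat\Phi-\Phi)$ lie in the union of the closed discs of radius $r$ about the $b_y$. The roots move continuously with $\tau$, so the number in each connected component is constant. Each component has diameter at most $2mr$. ∎

**Lemma 3.** *Let $p\ge2$, and fix at most $m^2$ vectors in $\mathbb R^p$. The unit vectors $v$ such that $|\langle v,x\rangle|\ge\|x\|/(8m^2\sqrt p)$ for all of these vectors $x$ have $\omega$-measure at least $7/8$.*

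**Proof.** We have $\omega\{|v_1|\le t\}\le t\sqrt p$. Indeed, for $p=2$ this measure is $\frac2\pi\arcsin t$, and for $p\ge3$ the density of $v_1$ is at most $\sqrt{p/(2\pi)}$. Rotation invariance and a union bound finish the proof. ∎

**Theorem 2 (Matching error).** *For every $\rho$, $\mathbb E D(\hat a,a)\le Cm^6k^{-1/2}n^{-1/(2m)}$.*

**Proof.** Condition on the groups used in Stage 1. Fix a unit vector $v$, and let $b=\langle v,a\rangle$ and $\Phi_v(z)=\prod_y(z-b_y)$. Write
$$\langle v,\mathbf g(X_{ij})\rangle\mathbf 1[Y_{ij}=y]=b_y+\nu_{ijy}.$$
Then $\mathbb E\nu_{ijy}=0$ and $\mathbb E\nu_{ijy}^2\le m$. For nonempty $T\subseteq[m]$, let $\zeta_T$ be the average of $\prod_{y\in T}\nu_{i\iota(y)y}$ over the $N$ groups of Stage 2 and all injections $\iota:T\to[k]$. Expanding the product in Proposition 1(b) gives
$$\frac{\hat\Phi_v(z)}{\Phi_v(z)}-1=\sum_{T\ne\emptyset}\frac{(-1)^{|T|}\zeta_T}{\prod_{y\in T}(z-b_y)}.\tag{2.10}$$

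Let $t=|T|$. Each product in $\zeta_T$ has mean zero and second moment at most $m^t$. Two products are uncorrelated unless they come from the same group and their injections have the same image. Each image is shared by $t!$ injections, and $\binom kt\ge(k/m)^t$. With $\sigma=m/\sqrt k$, it follows that
$$\mathbb E\zeta_T^2\le\frac{m^t}{N\binom kt}\le\frac{\sigma^{2t}}N.\tag{2.11}$$

Put $U_T=\sqrt N|\zeta_T|/\sigma^{|T|}$ and $U=\max_TU_T^{1/|T|}$. For $u^2\ge m$, Markov's inequality gives
$$\mathrm{Prob}\{U>u\}\le(1+u^{-2})^m-1\le2m/u^2,$$
so $\mathbb EU\le3\sqrt m$. Set $r=2m\sigma UN^{-1/(2m)}$. Since $|T|\le m$, we have $|\zeta_T|\le(r/2m)^{|T|}$. If $\min_y|z-b_y|>r$, the modulus of (2.10) is therefore at most $(1+\frac1{2m})^m-1<1$. Taking real parts cannot increase the distance to the real numbers $b_y$, so Lemma 2 yields
$$\mathbb ED(\hat b(v),\langle v,a\rangle)\le12m^{7/2}k^{-1/2}N^{-1/(2m)}.\tag{2.12}$$

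It remains to pass from projections to points. Apply Lemma 3 to the differences $\hat a_y-a_{y'}$. Since $\frac14+\frac14+\frac18<1$, some $v$ satisfies the conclusion of that lemma together with
$$D(\hat b(v),\langle v,a\rangle)\le Q(a)\quad\text{and}\quad D(\hat b(v),\langle v,\hat a\rangle)\le Q(\hat a)\le Q(a).$$
For this $v$,
$$D(\hat a,a)\le8m^{5/2}D(\langle v,\hat a\rangle,\langle v,a\rangle)\le16m^{5/2}Q(a).\tag{2.13}$$
Markov's inequality gives $Q(a)\le4\int D(\hat b(v),\langle v,a\rangle)\,d\omega(v)$. Taking expectations and using (2.12) completes the proof. ∎

### 2.4 Lower bounds and the minimax rate

The first lower bound needs only two inputs. It places the classes at the vertices of a regular polygon, whose rotation is invisible to statistics of low order. Lower bounds obtained by matching invariant moments are familiar from multi-reference alignment [2].

**Theorem 3 (Cost of the number of classes).** *For $2\le s\le m$ and all $n$ and $k$,*
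$$\mathcal M_{n,k}\ge\frac1{8s^3}\,k^{-1/2}n^{-1/(2s)}.$$
*If $k<m$, then $\mathcal M_{n,k}\ge m^{-3}$ for every $n$.*

**Proof.** Let $X$ be uniform on the two points $x,x'$ from the definition of nontriviality. Put $\phi_x=-\pi/(2s)$ and $\phi_{x'}=\pi/(2s)$. For $A\in[0,1]$ and $\psi\in\{0,\pi/s\}$, define $\rho_\psi$ by
$$P_X(y)=\frac\theta s\Big(1+A\cos\big(\phi_X+\psi+2\pi y/s\big)\Big),\qquad y\le s.$$
The classes $y>s$ have fixed probabilities, independent of $X$ and $\psi$, with sum $1-\theta$. This theorem uses $\theta=1$, and Section 3 uses the general case.

Under $\rho_0$ the most likely class is $s$ at both points. Under $\rho_{\pi/s}$ it is $s$ at $x$ and $s-1$ at $x'$. In both cases $\mathcal H$ contains a relabeling of the Bayes classifier on $\{x,x'\}$. At each point, the two largest probabilities differ by
$$\frac{\theta A}s\Big(\cos\frac\pi{2s}-\cos\frac{3\pi}{2s}\Big)=\frac{2\theta A}s\sin\frac\pi s\sin\frac\pi{2s}\ge\frac{4\theta A}{s^3}.$$
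A classifier that wrongly joins or wrongly separates $x$ and $x'$ thus has excess risk at least $2\theta A/s^3$. Let $\mathrm{TV}$ be the total variation distance between the two laws of the observed sample. The two-point testing bound gives
$$\mathcal M_{n,k}\ge\frac{\theta A}{s^3}(1-\mathrm{TV}).\tag{2.14}$$

To bound $\mathrm{TV}$, apply to the labels in $[s]$ a uniform cyclic shift, drawn independently for each group. Then reveal all the shifted labels. The learner's data are a function of these observations. Relative to the law with $A=0$, one shifted group has density
$$L_\psi=\frac1s\sum_{u=1}^s\prod_{j=1}^k\Big(1+A\chi_j\big(\psi+\tfrac{2\pi u}s\big)\Big),\qquad\chi_j(t)=\mathbf 1[Y_j\le s]\cos\Big(\phi_{X_j}+\tfrac{2\pi Y_j}s+t\Big).$$
Expanding the products gives $L_0-L_{\pi/s}=\sum_{I\subseteq[k]}A^{|I|}\Delta_I$ with $|\Delta_I|\le2$.

The function $\prod_{j\in I}\chi_j(t)$ is a trigonometric polynomial of degree at most $|I|$. If $|I|<s$, its average over $s$ equally spaced angles does not depend on $\psi$, so $\Delta_I=0$. For $k<m$, taking $s=m$ and $A=1$ gives $\mathrm{TV}=0$, and (2.14) proves the second claim.

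Now suppose $A\le\frac12$ and $kA^2\le1$. Under the reference law the functions $\chi_j$ are independent and have mean zero at every $t$. The $\Delta_I$ are therefore orthogonal. Also $\sum_u\chi_j(\psi+2\pi u/s)=0$. Jensen's inequality and the bound $\log(1+t)\ge t-t^2$ on $[-\frac12,\frac12]$ then give $L_\psi\ge e^{-kA^2}\ge1/e$. The Kullback–Leibler divergence for one group is at most the chi-square divergence, which is at most
$$4e\sum_{t\ge s}\binom ktA^{2t}\le4e(kA^2)^s.$$
Take $A=\frac14k^{-1/2}n^{-1/(2s)}$. The divergence for $n$ groups is at most $4e/256$, so Pinsker's inequality gives $\mathrm{TV}\le\frac12$. By (2.14), the excess risk is at least $\frac{\theta}{8s^3}k^{-1/2}n^{-1/(2s)}$. ∎

**Theorem 4 (Cost of the dimension).** *For all $n$ and $k$, $\mathcal M_{n,k}\ge cm^{-2}\min\{1,R_1\}$.*

**Proof.** Let $d'=\lceil d/m^2\rceil$. If $d'<64\log m$, then
$$R_1\le2\sqrt d\,k^{-1/2}n^{-1/4}\le16m^2k^{-1/2}n^{-1/4},$$
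and Theorem 3 with $s=2$ gives the claim. Assume from now on that $d'\ge64\log m$.

In a shattered set of size $d$, some $d'$ points have the same pair of witness labels. Call these labels $\pm1$, and let $X$ be uniform on those points. For a uniformly random sign vector $\varepsilon$, let
$$\mathrm{Prob}\{Y=\pm1\mid X=x\}=(1\pm A\varepsilon_x)/2.$$
The space $\mathcal H$ contains the Bayes classifier for every $\varepsilon$.

Multiply the labels of each group by an independent uniform sign, and reveal them. Relative to $A=0$, one group has density $\sum_{|I|\text{ even}}A^{|I|}\prod_{j\in I}\varepsilon_{X_j}Y_j$. The second moment of this density is at most $\cosh(kA^2)$. The divergence from the reference law is therefore at most
$$\log\cosh(kA^2)\le\min\{kA^2,(kA^2)^2\}.$$
Put $\kappa=d'/(32n)$ and $A^2=\min\{1,\max(\kappa,\sqrt\kappa)/k\}$. The divergence for $n$ groups is then at most $d'/32$.

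If $h$ has excess risk below $A/4$, then for some $j\in[m]$ the sign vector $2\cdot\mathbf 1[h=j]-1$ differs from $\varepsilon$ at fewer than $d'/4$ points. Under the reference law $\hat h$ is independent of $\varepsilon$. By Hoeffding's inequality, this event then has probability $p_0\le me^{-d'/8}\le e^{-7d'/64}$. Let $p_1$ be its probability under the true law. The data processing inequality gives
$$p_1\log(1/p_0)-\log2\le d'/32.$$
Since $\log2\le d'/64$, we get $p_1\le3/7$. Hence $\mathcal M_{n,k}\ge A/7\ge cm^{-1}\min\{1,R_1\}$. ∎

The upper and lower bounds now combine into the main result.

**Theorem 5 (Minimax excess risk).** *Let $\mathcal H$ be nontrivial with Natarajan dimension $d$, and put*
$$R=\min\Big\{1,\ \sqrt{\frac d{nk}}+\frac1{\sqrt k}\Big(\frac dn\Big)^{1/4}+\frac1{\sqrt k}\,n^{-1/(2m)}\Big\}.$$
*For all $n\ge1$ and $k\ge m$,*
$$cm^{-3}R\le\mathcal M_{n,k}\le Cm^8R.$$
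*For $k<m$, we have $\mathcal M_{n,k}\ge m^{-3}$ for all $n$.*

**Proof.** The lower bounds follow from Theorem 3 with $s=m$ and Theorem 4. The excess risk never exceeds $1$. For $n\ge2$, the upper bound follows by inserting Theorems 1 and 2 into (2.5).

For $n=1$, the map $\hat\mu(g)=\frac1k\sum_jg(X_{1j})e_{Y_{1j}}$ is observed up to one permutation of the coordinates. Use it in the output step. By symmetrization and (2.1), the expected excess risk is at most $Cm\sqrt{V/k}\le Cm^2R_1$. ∎

For fixed $m\ge3$, Theorem 5 has three regimes.

- If $n\le d$, the rate is $\sqrt{d/(nk)}$, as with $nk$ fully labeled examples.
- If $d\le n\le d^{m/(m-2)}$, the rate is $k^{-1/2}(d/n)^{1/4}$.
- For larger $n$, the rate is $k^{-1/2}n^{-1/(2m)}$, whatever the hypothesis space.

**Remark.** For $m=k=2$ the rate is $\min\{1,(d/n)^{1/4}\}$, so the exponent obtained in [4] is optimal. When there are many classes, adding groups helps very little. If $m\ge\lceil\log n\rceil\ge2$, Theorem 3 with $s=\lceil\log n\rceil$ gives $\mathcal M_{n,k}\ge c/(\sqrt k\log^3n)$.

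**Remark.** Rates of a similar shape occur in parametric mixture problems. Gaussian location mixtures with $m$ components in $\mathbb R^d$ have rate $(d/n)^{1/4}+n^{-1/(4m-2)}$ [6]. The exponent $1/(2m)$ and estimators based on polynomial roots appear in the deconvolution of equally weighted atoms [11]. Here there is no model for $\rho$, the dimension is combinatorial, and the bounds are uniform in $k$. Lemma 1 and the expansion (2.10) provide these features.

## 3 Rates under structural assumptions

The hardest distributions in Theorem 5 have $m$ nearly indistinguishable classes and unrestricted class probabilities. In this section we relax each feature in turn. Separation between the classes improves the exponent, and a softmax model removes the need for large groups.

**Separated classes.** Measure the distance between two classes by
$$\Delta(y,y')=\sup_{g\in\mathcal G}|\mu_y(g)-\mu_{y'}(g)|.$$

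**Assumption 1.** For some $s\in\{2,\dots,m\}$ and $\gamma\in(0,1]$, every set of $s+1$ classes contains two classes with $\Delta(y,y')\ge\gamma$.

The next result is analogous to the local rates for finite mixtures in [9]. The learner is not told $s$ or $\gamma$.

**Proposition 2.** *Let $k\ge m$ and $n\ge2$. Under Assumption 1, the learner of Section 2.2 satisfies*
$$\mathbb E\,\mathcal E(\hat h)-\inf_{h\in\mathcal H}\mathcal E(h)\le C_{m,\gamma}\big(R_1+k^{-1/2}n^{-1/(2s)}\big).$$
*If $\gamma\le1/(8m^4)$, every learner has expected excess risk at least $k^{-1/2}n^{-1/(2s)}/(16s^3)$ for some distribution satisfying Assumption 1.*

**Proof.** By Theorem 1 and Markov's inequality, the event $\Gamma>\gamma/4$ has probability at most $C_{m,\gamma}R_1$. Condition on an outcome of Stage 1 with $\Gamma\le\gamma/4$. Since
$$\Delta(y,y')\le2\Gamma+2\sqrt m\,\|a_y-a_{y'}\|,$$
classes with $\Delta(y,y')\ge\gamma$ have $\|a_y-a_{y'}\|\ge\gamma/(4\sqrt m)$.

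Put $\gamma'=\gamma/(64m^3)$. By Lemma 3, there is a set $\Omega$ of directions with $\omega(\Omega)\ge7/8$ on which the projections of all such pairs are at least $2\gamma'$ apart. For $v\in\Omega$ and any complex $z$, at most $s$ of the numbers $b_y=\langle v,a_y\rangle$ thus lie at distance less than $\gamma'$ from $z$.

We use the notation of Theorem 2, and note that $\sigma\le\sqrt m$. Let $\Lambda=(\sqrt m/\gamma')^m$ and $U^*=\max\{1,\max_TU_T\}$. By (2.11), $\mathbb EU^*\le2^m$. Set
$$r=2^m\Lambda U^*\sigma N^{-1/(2s)}.$$
Suppose $v\in\Omega$ and $\min_y|z-b_y|>r$. In a term of (2.10) with $|T|=t$, bound the $\min(t,s)$ smallest distances below by $r$, and the others by $\gamma'$. The term has modulus at most
$$U^*N^{-1/2}\Lambda\,(\sigma/r)^{\min(t,s)}\le2^{-m}.$$
There are $2^m-1$ terms, so Lemma 2 gives $D(\hat b(v),\langle v,a\rangle)\le2mr$. By Markov's inequality,
$$Q(a)\le8\int_\Omega D(\hat b(v),\langle v,a\rangle)\,d\omega(v).$$
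The upper bound now follows from (2.13), (2.5) and Theorem 1.

For the lower bound, use the construction of Theorem 3 and give each class $y>s$ probability $(y-s)/(8m^3)$. Then $\theta\ge\frac12$, and each class $y\le s$ has probability at least $1/(4m)$ at both points. Any $s+1$ classes include one with $y>s$, whose prior differs from every other prior by at least $1/(8m^3)$. The prior of class $y$ equals $\sum_j\mu_y(\mathbf 1[h=j])$ for any $h\in\mathcal H$. Hence the corresponding distances $\Delta$ are at least $1/(8m^4)$. Assumption 1 holds, and the bound at the end of the proof of Theorem 3 applies. ∎

**Pairs suffice in the softmax model.** We now take $k=2$, for which Theorem 5 rules out distribution-free learning of three or more classes.

**Assumption 2.** The input space is the unit ball of $\mathbb R^p$ with $p\ge2$. The marginal $\rho_X$ has a density bounded below by a positive constant near the origin. Moreover,
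$$P_x(y)=\frac{e^{\langle w_y,x\rangle}}{Z_W(x)},\qquad Z_W(x)=\sum_{y=1}^me^{\langle w_y,x\rangle},$$
where $W=(w_1,\dots,w_m)$ belongs to $\mathcal W=\{W:\sum_yw_y=0,\ \max_y\|w_y\|\le B\}$ for a known $B>0$.

From here on, $c$ and $C$ may depend on $m$, $p$, $B$ and $\rho_X$. All class probabilities are bounded away from zero, so there are no anchor points. The Bayes classifier is $h_W(x)=\arg\max_y\langle w_y,x\rangle$, and the inner product (2.3) becomes
$$\eta_W(x,x')=\frac{Z_W(x+x')}{Z_W(x)Z_W(x')}.\tag{3.1}$$

Let $M(W)$ be the vector of all power sums $\sum_yw_y^{\mathbf j}$ over multi-indices with $1\le|\mathbf j|\le m$. Put $\delta(W,W')=\|M(W)-M(W')\|$. The next lemma shows that, through (3.1), pair labels carry the information of order $m$ that otherwise requires groups of size $m$.

**Lemma 4.** *Under Assumption 2, for all $W,W'\in\mathcal W$,*
$$c\,\delta(W,W')\le\|\eta_W-\eta_{W'}\|_{L^2(\rho_X\times\rho_X)}\le\|\eta_W-\eta_{W'}\|_\infty\le C\,\delta(W,W').$$

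**Proof.** Extend $\langle w_y,\cdot\rangle$ linearly to $\mathbb C^p$. For $\|x\|\le5$ let $\Phi_{W,x}(z)=\prod_y(z-\langle w_y,x\rangle)$. By Newton's identities, its coefficients are polynomials in $x$ and $M(W)$. The residue theorem gives
$$Z_W(x)=\frac1{2\pi i}\oint_{|z|=5B+1}e^z\,\frac{\Phi_{W,x}'(z)}{\Phi_{W,x}(z)}\,dz,$$
and $|\Phi_{W,x}|\ge1$ on the contour. Hence $|Z_W(x)-Z_{W'}(x)|\le C\delta(W,W')$. On the domain
$$O=\{x\in\mathbb C^p:\|\mathrm{Re}\,x\|<2,\ \|\mathrm{Im}\,x\|<1/(1+B)\},$$
we have $\mathrm{Re}\,Z_W\ge e^{-2B}\cos1$. Thus $\eta_W$ is holomorphic on $O\times O$, and $|\eta_W-\eta_{W'}|\le C\delta(W,W')$ there. This proves the upper bound.

For the lower bound, let $K_W=\log(Z_W/m)$, which has no constant or linear term at the origin. By (3.1),
$$\log\big(m\,\eta_W(x,x)\big)=K_W(2x)-2K_W(x).$$
The part of degree $j\ge2$ on the right is $2^j-2$ times that of $K_W$. The Taylor coefficients of $Z_W=me^{K_W}$ are the power sums divided by $\mathbf j!$. Since $m\eta_W(0,0)=1$, it follows that $M(W)$ is a fixed polynomial function of the derivatives of $\eta_W$ of order at most $m$ at the origin. These derivatives are bounded on $\mathcal W$. So whenever $\delta(W,W')>0$, the function
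$$F=(\eta_W-\eta_{W'})/\delta(W,W')$$
has a derivative of order at most $m$ at the origin with modulus at least $c$.

Suppose a sequence of such functions $F$ tends to zero in $L^2(\rho_X\times\rho_X)$. They are uniformly bounded on $O\times O$. By Montel's theorem, a subsequence converges locally uniformly, together with its derivatives. The limit vanishes on a real neighborhood of the origin, so all its derivatives at the origin vanish. This contradicts the preceding paragraph. ∎

With $\tau=\mathbf 1[Y=Y']$, the log-likelihood of one pair is
$$\ell_W=\tau\log\eta_W(X,X')+(1-\tau)\log(1-\eta_W(X,X')).$$
Let $\hat W$ maximize its sum over the $n$ pairs on $\mathcal W$. This is the criterion of [10].

**Theorem 6 (Softmax model).** *Under Assumption 2, with $k=2$,*
$$\sup_{W\in\mathcal W}\big\{\mathbb E\,\mathcal E(h_{\hat W})-\mathcal E(h_W)\big\}\le Cn^{-1/(2m)}.$$
*For every learner, the same supremum is at least $cn^{-1/(2m)}$.*

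**Proof.** We have $c\le\eta_W\le1-c$. Lemma 4 and Pinsker's inequality give, for the true parameter $W$ and all $W',W''\in\mathcal W$,
$$|\ell_{W'}-\ell_{W''}|\le C\delta(W',W''),\qquad\mathbb E(\ell_W-\ell_{W'})\ge c\,\delta(W,W')^2.$$
The map $M$ takes values in a space of fixed dimension. By Dudley's bound, the supremum of the centered empirical mean of $\ell_{W'}-\ell_W$ over $\{\delta(W',W)\le2r\}$ has expectation at most $Cr/\sqrt n$. On the event $r<\delta(\hat W,W)\le2r$, this supremum is at least $cr^2$. Markov's inequality and a sum over dyadic shells give
$$\mathrm{Prob}\{\delta(\hat W,W)>r\}\le\frac C{r\sqrt n}.$$
Since $m\ge2$, integration yields $\mathbb E\,\delta(\hat W,W)^{1/m}\le Cn^{-1/(2m)}$.

Ostrowski's theorem [14, Appendix A] states that the roots of monic polynomials of degree $m$ with bounded coefficients are $1/m$-Hölder in the coefficients, for the matching distance. Apply it to $\Phi_{\hat W,v}$ and $\Phi_{W,v}$, where $v$ is given by Lemma 3 for the differences $\hat w_y-w_{y'}$. We get $D(\hat W,W)\le C\delta(\hat W,W)^{1/m}$. After reordering $\hat W$, the two models' class probabilities differ uniformly by at most $CD(\hat W,W)$. The excess risk of $h_{\hat W}$ is at most twice this difference, which proves the upper bound.

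For the lower bound, let $\psi\in\{0,\pi/m\}$ and $A\le B$, and take
$$w_y=A\big(\cos(\psi+2\pi y/m),\ \sin(\psi+2\pi y/m),\ 0,\dots,0\big).$$
The power sums of degree less than $m$ do not depend on $\psi$, so the two parameters have $\delta\le CA^m$. By Lemma 4, the Kullback–Leibler divergence between the two samples is at most $CnA^{2m}$. Choosing $A=cn^{-1/(2m)}$ makes their total variation distance at most $\frac12$.

Cut the input space into $2m$ wedges at the multiples of $\pi/m$ in the polar angle of the first two coordinates. In the interior of each wedge, fix a small closed ball on which the density is bounded below. Both Bayes classifiers are constant on each ball, and there the two largest class probabilities differ by at least $cA$. The first classifier joins certain adjacent wedges that the second separates. Any relabelings of the two therefore disagree on at least one whole ball. It follows that the two excess risks of any classifier sum to at least $cA$. The two expected excess risks of any learner then sum to at least $cA/2$. ∎

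## 4 Conclusion

We determined the minimax excess risk of multi-class classification from same/different labels, for every hypothesis space of finite Natarajan dimension and all sample and group sizes. Distribution-free learning is possible exactly when a group has at least as many members as there are classes. The hypothesis space enters the rate only through second-order statistics, while the number of classes contributes a separate term $k^{-1/2}n^{-1/(2m)}$. The same exponent governs the linear softmax model, where pairs are enough.

Three questions remain. The polynomial factors in $m$ in Theorem 5 do not match. We have made no claim about computational efficiency. Finally, Theorem 6 treats a fixed input dimension and no intercepts, and the sharp rate without these restrictions is open.
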